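# Exact Equilibria of Sparse Zero-Sum Games in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Auger et al. (2014) solve a $K\times K$ binary zero-sum game exactly in time $O(K\log K\cdot k^{3k})$, with a fixed error probability, when its equilibrium is unique and has support of known size $k$. We reduce this to expected time $O(K k^{k})$. Our algorithm never errs, is not given $k$, and does not need uniqueness: $k$ only has to bound the number of actions that each player uses in optimal play. More precisely, the time is $K\gamma^{-2}k^{O(1)}$, where $\gamma$ is the margin by which the other actions are suboptimal. We also improve the constant of their stability theorem from $2k^k$ to $k^{k/2+o(k)}$, which is optimal. Finally, we prove a matching lower bound of $Kk^{k-o(k)}$ for algorithms that explore the game through a limited number of best-response-type steps.

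**Keywords:** Zero-sum matrix games, sparse equilibria, sublinear algorithms, cutting planes.

## 1. Introduction

An $\epsilon$-equilibrium of a $K\times K$ zero-sum game can be found in time $O(K\epsilon^{-2}\log K)$, without reading most of the matrix (Grigoriadis and Khachiyan, 1995). Auger et al. (2014) turned this into an exact method for binary games whose equilibrium is unique and has support of size $k$. They proved that a strategy with error $\epsilon$ lies within $2k^k\epsilon$ of the optimal one, and deduced the running time $O(K\log K\cdot k^{3k})$. They left open the cases of unknown $k$ and of several equilibria.

Two later results are close to ours. For $k=1$, the case of a strict saddlepoint, Dallant et al. (2024) achieve time $O(K)$. For general $k$, Maiti et al. (2023) find all equilibria of a real matrix from $O(Kk^5\,\mathrm{polylog}\,K)$ entries. Theirs is a bound on queries only, since the procedure scans an auxiliary matrix with $\binom Kk$ rows or columns. As far as we know, the bound of Auger et al. is still the best running time that is nearly linear in $K$. We replace its factor $k^{3k}$ by $k^k$, remove $\log K$, and treat both open cases.

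Section 2 describes the algorithm and Section 3 analyzes it; the main result is Theorem 9. Section 4 constructs hard instances, and Section 5 discusses what remains open.

## 2. Algorithms for sparse games

Section 2.1 defines the parameters of a game. Section 2.2 describes a sampling routine, and Section 2.3 builds the exact algorithm on it.

We write $\Delta$ for the set of probability vectors, whatever the dimension, and $\mathbf 1$ for the all-ones vector. For a vector $z$ and an index set $F$, let $z(F)=\sum_{a\in F}z_a$. Reading an entry, an arithmetic operation, an exponential and a random draw each take unit time. The ellipsoid method and linear programming are applied to rational data only, and are charged their bit complexity.

### 2.1. Matrix games and Nash equilibria

Let $M$ be a $K\times K$ matrix with entries in $\{0,1/D,\dots,1\}$, where the integer $D$ is known. Binary games have $D=1$. The row player maximizes $x^TMy$ and the column player minimizes it. Let $v$ be the value and let $X^*,Y^*$ be the polytopes of optimal strategies. The set of Nash equilibria is $X^*\times Y^*$.

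A *line* is a row or a column. It is *essential* if some optimal strategy uses it. Let $I$ be the set of essential rows, $J$ the set of essential columns, and $S$ their disjoint union. As in Maiti et al. (2023), sparsity is measured by
$$k=\max(|I|,|J|).$$
For a unique equilibrium this is the size of the support.

The *margin* of an equilibrium $(x,y)$ is the least of the numbers
$$1,\qquad (M^Tx)_j-v\quad(j\notin J),\qquad v-(My)_i\quad(i\notin I).$$
The margin $\gamma$ of the game is the largest margin of an equilibrium.

We use the symmetrization of Dantzig (1951). Let $L$ consist of the $2K$ lines and an extra index $0$. For $z=(z_0,x,y)\in\mathbb R^L$, set
$$Gz=\big(\mathbf 1^Tx-\mathbf 1^Ty,\;\; My-z_0\mathbf 1,\;\; z_0\mathbf 1-M^Tx\big).$$
The matrix $G$ is skew-symmetric, with entries in $[-1,1]$.

### 2.2. Sampling algorithms

Let $B$ be skew-symmetric with entries in $[-1,1]$, and let $W$ be a set of its indices. The procedure GK$(W)$ of Grigoriadis and Khachiyan (1995), with parameters $\epsilon$ and $T$, draws $b_1,\dots,b_T\in W$ in turn. It takes $b_t=a$ with probability proportional to the weight
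$$\exp\Big(\frac\epsilon2\sum_{s<t}B_{ab_s}\Big).$$
It returns the empirical distribution $p$ of the draws, in time $O(T|W|)$.

We need $(Bp)_a$ to be small only at a few unknown indices $a$. Alg. 1 uses this to avoid a logarithm of the dimension. It combines the scheme of Clarkson (1995), which solves a random subproblem and then adds the violated constraints, with a sequential test in the manner of Wald (1945).

---

**Algorithm 1** SAMPLE$(B,n,\epsilon,\delta)$

**Input:** $B$ as above, of order at most $n$, and $\epsilon,\delta\in(0,1/2]$.

Let $T=\lceil 8\epsilon^{-2}\ln(n/\delta)\rceil$. If $n\le(\epsilon\delta)^{-8}$, run GK on all indices and return its output.

Otherwise let $W=\emptyset$, draw $r$ uniformly from $\{1,\dots,\lceil4/\delta\rceil\}$, and perform $r$ rounds:

1. Add $\lceil\sqrt n\rceil$ independent uniform indices to $W$.
2. Let $p=\mathrm{GK}(W)$.
3. Test each $a\notin W$. Draw $b_1,b_2,\dots$ independently from $p$ and let $Y_l=\sum_{s\le l}(B_{ab_s}-2\epsilon)$. Reject $a$ as soon as $Y_l\le-1/\epsilon$. If $a$ survives $T$ draws, add it to $W$.

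**Output:** the last $p$.

---

### 2.3. Growing a shortlist

Truncating an approximate equilibrium is expensive because an essential action can have a tiny probability. Instead we grow a shortlist $N$ of lines, as the double oracle method does (McMahan et al., 2003). We rescale strategies so that their mass *outside* $N$ is one. The missing essential lines then carry a constant mass, however small their true probabilities are.

After rescaling, the coordinates in $N$ can be huge. There are few of them, so a cutting-plane method handles them at a cost polynomial in the logarithm of their range. We call this method CUT and construct it in Lemma 6. It proposes points $u^1,u^2,\dots$ of a box $[0,U]^N$, receives a vector $g^t$ in answer to $u^t$, and ends with $\lambda\in\Delta$ such that
$$\sum_t\lambda_t\,(u-u^t)^Tg^t\le\epsilon\qquad\text{for all }u\in[0,U]^N.\tag{1}$$

Define the increasing sequence
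$$h_m=2^{1-m}(m+1)^{(m+1)/2}\qquad(m\ge1),$$
and put $U_\kappa=2\kappa D^\kappa\lceil h_\kappa\rceil$. In Alg. 2, $\kappa$ is a guess for $k$ and $16\epsilon$ is a guess for $\gamma$.

---

**Algorithm 2** TRIAL$(\kappa,\epsilon)$

**Input:** powers of two $\kappa\geq 1$ and $1/\epsilon$, with $16\le1/\epsilon\le16U_\kappa$.

Let $U=U_\kappa$, $d=1+8\kappa^2$ and $\Gamma=d(dU+1)$. Let $\nu$ be the bound of Lemma 6 on the number of proposals, and $\delta=1/(16\kappa^2\nu)$.

Start with $N=\{0\}$. Perform $2\kappa$ phases, stopping early if $N=L$:

1. Let $F=L\setminus N$. Write vectors of $\mathbb R^L$ as $(u,p)$ with $u\in\mathbb R^N$ and $p\in\mathbb R^F$.
2. Run CUT on $[0,U]^N$, answering each proposal $u^t$ as follows.
   - Compute $c_a=(G(u^t,0))_a$ for $a\in F$. Let $F'=\{a\in F:c_a\ge\max_bc_b-2\}$.
   - Define $B_{ab}=(G_{ab}+c_a-c_b)/3$ for $a,b\in F'$. These entries are computed on demand.
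   - Let $p^t=\mathrm{SAMPLE}(B,2K,\epsilon/9,\delta)$, extended by zeros to $F$.
   - Answer $g^t=(G(u^t,p^t))_N$.
3. Let $\bar p=\sum_t\lambda_tp^t$. Add to $N$ every line $a$ with $\bar p_a\ge1/(4\kappa)$.

Check whether $S\subseteq N$, using Lemma 8. If so, output the solution given by that lemma. Otherwise report failure.

---

A phase adds at most $4\kappa$ lines. Hence $|N|\le d$ and $\|g^t\|_1\le\Gamma$ throughout. The complete algorithm runs trials in order of cost until one succeeds; the schedule is in the proof of Theorem 9.

## 3. Analysis

Sections 3.1 and 3.2 bound the margin and the essential probabilities from below. Section 3.3 sharpens the stability theorem of Auger et al. (2014). Section 3.4 analyzes the two subroutines, and Section 3.5 proves the running time.

### 3.1. Supports of Nash equilibria

The following fact is classical (Bohnenblust et al., 1950); see also Lemma 2 of Auger et al. (2014).

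**Lemma 1 (Strict complementarity)** *A column $j$ is essential if and only if $(M^Tx)_j=v$ for all $x\in X^*$. A row $i$ is essential if and only if $(My)_i=v$ for all $y\in Y^*$.*

Statements about one player transfer to the other on replacing $M$ by $\mathbf 1\mathbf 1^T-M^T$.

### 3.2. Denominators of Nash equilibria

For a square matrix $A$, write
$$Z(A)=\begin{pmatrix}A&-\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}.$$

**Lemma 2** *If $A$ has order $m$ and entries in $[0,1]$, then $|\det Z(A)|\le h_m$.*

**Proof** Subtract half the last row from each other row, double the first $m$ rows, and halve the last column. This multiplies the determinant by $2^{m-1}$ and leaves all entries in $[-1,1]$. Apply Hadamard's inequality. ∎

**Lemma 3** *Let $H=D^kh_k$. Then $\gamma\ge1/(kH)$. Moreover, some equilibrium has margin at least $\gamma/2$ and gives every essential line probability at least $1/(2kH)$.*

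**Proof** Let $y$ be a vertex of $Y^*$, with support $J'$ of size $m\le k$. Then $(y,v)$ is a vertex of $\{(y',t):y'\in\Delta,\ My'\le t\mathbf 1\}$. Hence there is a set $I'$ of $m$ rows, all with $(My)_i=v$, such that $Z(M_{I'J'})$ is invertible.

The integer matrix $Z(DM_{I'J'})$ maps $(y_{J'},Dv)$ to $(0,\dots,0,1)$. Its determinant has absolute value $\Lambda\le D^{m-1}h_m$. By Cramer's rule, all the numbers $y_j$ and $v-(My)_i$ are multiples of $1/(D\Lambda)$. Each is therefore zero or at least $1/H$.

Since $\dim Y^*\le k-1$, we can choose at most $k$ vertices that span its affine hull. Each function $y_j$ with $j\in J$, and each function $v-(My)_i$ with $i\notin I$, is affine, nonnegative and not identically zero on $Y^*$ (Lemma 1). So it is positive at one of the chosen vertices, and at least $1/(kH)$ at their average.

Doing the same for $X^*$ gives an equilibrium whose margin and essential probabilities are at least $1/(kH)$. For the second claim, average it with an equilibrium of margin $\gamma$. ∎

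### 3.3. Stability of Nash equilibria

Let $V(y)=\max_i(My)_i$. Theorem 7 of Auger et al. (2014) is the next statement with $2k^k$ in place of $h_k$. Our proof uses the reduced costs of the simplex method, so that one determinant cancels.

**Theorem 4** *If $M$ is binary and has a unique equilibrium $(x^*,y^*)$, then*
$$V(y)-v\ \ge\ \frac1{h_k}\,\|y-y^*\|_\infty\qquad\text{for all }y\in\Delta.$$

**Proof** By Lemma 1, the rows with $(My^*)_i=v$ are exactly those of $I$. The first paragraph of the previous proof gives $|J|\le|I|$. By symmetry $|I|=|J|=k$, and so $Z=Z(M_{IJ})$ is invertible. Put $\Lambda=|\det Z|\le h_k$.

For $i\in I$ let $s_i=V(y)-(My)_i\ge0$. Multiplying by $Z$ verifies that
$$\begin{pmatrix}y_J-y^*_J\\V(y)-v\end{pmatrix}=\sum_{i\in I}s_i\,f^i+\sum_{j\notin J}y_j\,\tilde f^j,\qquad f^i=-Z^{-1}\begin{pmatrix}e_i\\0\end{pmatrix},\quad\tilde f^j=-Z^{-1}\begin{pmatrix}M_{Ij}\\1\end{pmatrix}.\tag{2}$$

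The last row of $-Z^{-1}$ is $((x^*_I)^T,-v)$. So the last coordinates of $f^i$ and $\tilde f^j$ are $x^*_i$ and $(M^Tx^*)_j-v$. These are positive multiples of $1/\Lambda$.

By Cramer's rule, every other coordinate is zero or of the form $\pm\det Z(A)/\Lambda$, with $A$ binary of order $k$ or $k-1$. It is thus at most $h_k/\Lambda$ in absolute value.

Let $\theta=\sum_{i\in I}s_i+\sum_{j\notin J}y_j$. Then (2) gives $V(y)-v\ge\theta/\Lambda$ and $\|y_J-y^*_J\|_\infty\le h_k\theta/\Lambda$. For $j\notin J$ we also have $y_j\le\theta\le h_k\theta/\Lambda$. ∎

Section 4.1 shows that the order $k^{k/2+o(k)}$ is optimal. Used in the truncation argument of Auger et al., Theorem 4 would give the time $K\log K\cdot k^{2k+o(k)}$. The further gain comes from the rescaling in Alg. 2.

### 3.4. The two subroutines

**Lemma 5** *For each fixed index $a$, the output of Alg. 1 satisfies $\Pr[(Bp)_a>3\epsilon]\le\delta$. The expected time is $O\big(n\epsilon^{-2}\delta^{-1}\log\frac1{\epsilon\delta}\big)$.*

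**Proof** We first recall the argument of Grigoriadis and Khachiyan. Let $\Phi$ be the total weight in GK$(W)$ and $\pi$ the current sampling distribution. By skew-symmetry, one draw multiplies $\Phi$ in conditional expectation by
$$\sum_{a,b}\pi_a\pi_b\cosh(\epsilon B_{ab}/2)\le e^{\epsilon^2/8}.$$
Call $a$ a *violator* of $p$ if $(Bp)_a>\epsilon$. A violator in $W$ forces $\Phi>e^{\epsilon^2T/2}$ at the end. By Markov's inequality this has probability at most $ne^{-3\epsilon^2T/8}\le\delta/n^2$. This proves the lemma when $n\le(\epsilon\delta)^{-8}$. Assume from now on that $n>(\epsilon\delta)^{-8}$.

*Few violators.* Put $\mu=(T+2)\sqrt n\ln n$. There are at most $n^T$ possible vectors $p$. If one of them has more than $\mu$ violators, step 1 misses them all with probability at most $n^{-T-2}$. Call a round *regular* if, after step 2, $p$ has no violator in $W$ and at most $\mu$ violators in all. Given the earlier rounds, a round is regular with probability at least $1-2/n^2$.

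*The test.* Suppose $(Bp)_a>3\epsilon$. By Hoeffding's lemma $e^{-2\epsilon Y_l}$ is a supermartingale, so $a$ is rejected with probability at most $e^{-2}<1/2$. Suppose instead $(Bp)_a\le\epsilon$. The same lemma gives
$$\Pr[Y_l>-1/\epsilon]\le e\cdot\mathbb E\,e^{\epsilon Y_l}\le e^{1-l\epsilon^2/2}.$$
The test then uses $O(\epsilon^{-2})$ draws in expectation, and $a$ survives with probability at most $en^{-4}$.

*Correctness.* Imagine that all $\lceil4/\delta\rceil$ rounds are performed. Fix $a$, and call a round *bad* if its $p$ has $(Bp)_a>3\epsilon$. In a regular bad round, $a$ is outside $W$ and joins it with probability at least $1/2$. Once it has joined, no regular round is bad. So the expected number of regular bad rounds is at most $2$. Round $r$ is therefore bad with probability at most $2/\lceil4/\delta\rceil+2/n^2\le\delta$.

*Time.* A round adds $O(\mu)$ indices to $W$ in expectation, so $\mathbb E|W|=O(\mu/\delta)$ throughout. The expected cost of a round is $O(n\epsilon^{-2}+T\mu/\delta)$. Since $\epsilon^{-2}\delta^{-1}\le n^{1/4}$,
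$$T\mu/\delta=O(\epsilon^{-4}\delta^{-1}\sqrt n\,\ln^3n)=O(n\epsilon^{-2}).$$
There are $O(1/\delta)$ rounds. ∎

The next lemma is a known way of extracting a certificate from the ellipsoid method (Papadimitriou and Roughgarden, 2008; Nemirovski et al., 2010). We prove the form that we use.

**Lemma 6** *Let $d,U,\Gamma,1/\epsilon$ be positive integers and $1\le|N|\le d$. There is a deterministic procedure CUT that achieves (1) against any rational answers with $\|g^t\|_1\le\Gamma$. The number of proposals and their bit length are at most some $\nu$ polynomial in $d$ and $\log(2U\Gamma/\epsilon)$. The time is polynomial in $\nu$ and the bit length of the answers.*

**Proof** We use the central-cut ellipsoid method (Grötschel et al., 1988, Theorem 3.2.1 and its proof), or bisection if $|N|=1$. It starts from a ball of radius $\rho$ and receives at each step a half-space whose boundary contains its current centre. After a number of steps polynomial in the dimension, $\log\rho$ and $\log(1/\theta)$, the part of the ball lying in all these half-spaces has volume less than $\theta$. The bit length of the centres obeys a bound of the same form.

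Take a ball containing the box, and $\theta=(\epsilon/\Gamma)^{|N|}$. If a centre is outside the box, cut parallel to a violated facet, keeping the box. Otherwise propose the centre as $u^t$ and keep $\{u:(u-u^t)^Tg^t\ge0\}$. If $g^t=0$, stop at once with $\lambda_t=1$.

Suppose that at the end some $u$ in the box has $(u-u^t)^Tg^t>\epsilon$ for all $t$. Then a cube of side $\epsilon/\Gamma$, containing $u$ and contained in the box, survives every cut. This contradicts the volume bound. So there was at least one proposal, and
$$\max_u\min_t\,(u-u^t)^Tg^t\le\epsilon.$$
By the minimax theorem, some $\lambda$ satisfies (1). We find one by minimizing over $\Delta$ the function
$$U\sum_{a\in N}\max\Big(0,\sum_t\lambda_tg^t_a\Big)-\sum_t\lambda_t(u^t)^Tg^t,$$
which is a linear program of polynomial size. ∎

### 3.5. Application to exact solving

**Lemma 7** *If $\kappa\ge k$ and $\epsilon\le\gamma/16$, then Alg. 2 ends with $S\subseteq N$ with probability at least $3/4$.*

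**Proof** Consider one call to SAMPLE. Its matrix $B$ is skew-symmetric, with entries in $[-1,1]$ by the choice of $F'$. Write $z^t=(u^t,p^t)$, and for $a\in F$ put
$$\rho_a=(Gz^t)_a-(p^t)^T(Gz^t)_F=c_a+(G_{FF}p^t)_a-c^Tp^t.$$
For $a\in F'$ we have $\rho_a=3(Bp^t)_a$. For $a\notin F'$ we have $\rho_a\le\rho_{a_0}$, where $a_0$ maximizes $c$, because $\|G_{FF}p^t\|_\infty\le1$. In both cases Lemma 5 gives $\Pr[\rho_a>\epsilon]\le\delta$, conditionally on the earlier calls.

There are at most $2\kappa\nu$ calls, and $|S|\le2\kappa$. So with probability at least $3/4$, every call satisfies
$$\rho_a\le\epsilon\qquad\text{for all }a\in S\cap F.\tag{3}$$
Assume this. It suffices to show that every phase starting with $S\not\subseteq N$ adds an essential line.

Take $(x^*,y^*)$ from the second claim of Lemma 3, and let $z^*=(v,x^*,y^*)$. Then $Gz^*\le0$, and $(Gz^*)_a\le-\gamma/2$ for every inessential line $a$. The set $F$ contains an essential line and does not contain $0$, so $1/U\le z^*(F)\le2$. Define
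$$w=z^*/z^*(F)=(u^*,p^*).$$
Then $u^*\in[0,U]^N$, and $p^*$ is a probability vector supported in $S\cap F$.

We bound $w^TGz^t$ from both sides. Since $z^t\ge0$,
$$w^TGz^t=-(z^t)^TGw\ \ge\ \frac\gamma4\,p^t(F\setminus S)\ \ge\ 4\epsilon\,p^t(F\setminus S).$$
Since $(z^t)^TGz^t=0$, inequality (3) gives
$$w^TGz^t=(w-z^t)^TGz^t=\sum_{a\in F}p^*_a\rho_a+(u^*-u^t)^Tg^t\ \le\ \epsilon+(u^*-u^t)^Tg^t.$$

Average over $t$ with weights $\lambda_t$ and apply (1) to $u^*$. We get $4\epsilon\,\bar p(F\setminus S)\le2\epsilon$, that is, $\bar p(S\cap F)\ge1/2$. Hence some $a\in S\cap F$ has $\bar p_a\ge1/(4\kappa)$, and it joins $N$. ∎

Put $\ell=\log_2(2D)$.

**Lemma 8** *Given $N\subseteq L$, one can decide deterministically whether $S\subseteq N$, in time $K(|N|\ell)^{O(1)}$. If so, one obtains $v$, $I$, $J$ and an equilibrium within the same time.*

**Proof** Let $R$ and $C$ be the sets of rows and columns in $N$. Reject if either is empty. Compute the best guarantee $v_-$ of a row strategy supported in $R$ against all columns. Compute likewise the best guarantee $v_+$ of a column strategy supported in $C$. Then $v_-\le v\le v_+$. Reject unless $v_-=v_+$.

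Now $v$ is known. Check that some optimal $x$ supported in $R$ has $(M^Tx)_j>v$ for all $j\notin C$. Check also that some optimal $y$ supported in $C$ has $(My)_i<v$ for all $i\notin R$. Each check maximizes a least slack, capped at $1$.

If both checks pass, then $S\subseteq N$ by Lemma 1. Conversely, if $S\subseteq N$, an equilibrium of positive margin shows that all checks pass. In that case, maximizing each coordinate in $R$ and $C$ over the optimal strategies identifies $I$ and $J$.

We have solved $O(|N|)$ linear programs with $O(|N|)$ variables and coefficients of bit length $(|N|\ell)^{O(1)}$. Such a program can be solved exactly with a number of operations and separation queries polynomial in these two quantities (Grötschel et al., 1988, Theorem 6.4.9). A separation query is answered by scanning the $O(K)$ constraints. ∎

**Theorem 9** *There is a randomized algorithm which, given only $K$, $D$ and access to the entries of $M$, returns an exact equilibrium, the value $v$ and the essential sets $I,J$. Its answer is always correct, and its expected time is*
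$$O\big(K\,\gamma^{-2}\,(k\ell)^{O(1)}\big).$$
*For binary games this is $O\big(K\,(k/4)^k\,k^{O(1)}\big)$, and in particular $O(Kk^k)$.*

**Proof** In TRIAL$(\kappa,\epsilon)$, the quantities $d$, $\log U$, $\log(1/\epsilon)$, $\nu$ and $1/\delta$ are polynomially bounded in $\kappa\ell$. An answer to CUT takes $O(Kd)$ operations and one call to SAMPLE. The coordinates of $p^t$ are multiples of $1/T$, so the answers have bit length polynomial in $\kappa\ell$ and $\log K$. Any fixed power of $\log K$ is $O(K)$. By Lemmas 5, 6 and 8, there is thus an absolute constant $\alpha\ge1$ such that a trial takes expected time $O(K\epsilon^{-2}(\kappa\ell)^\alpha)$, whether or not its guesses are right.

In stage $s=0,1,2,\dots$, run every admissible trial with $\kappa^\alpha\epsilon^{-2}\le2^s$, using fresh randomness. Stop at the first success. The answer is correct by Lemma 8. Stage $s$ contains at most $(s+1)^2$ trials.

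Consider the pair with $k\le\kappa<2k$ and $\gamma/32<\epsilon\le\gamma/16$. It is admissible, since $1/\epsilon<32kH\le16U_\kappa$ by Lemma 3. Let $s_0$ be the first stage that contains it. Then $2^{s_0}=O(k^\alpha\gamma^{-2})$, and $s_0$ is polynomially bounded in $k\ell$. By Lemma 7, each stage from $s_0$ on succeeds with probability at least $3/4$. The expected time is therefore
$$O\Big(K\ell^\alpha\sum_{s\ge0}(s+1)^2\,2^s\min(1,4^{s_0-s})\Big)=O\big(K\ell^\alpha(s_0+1)^22^{s_0}\big).$$
This is the first bound. For $D=1$, Lemma 3 gives $\gamma^{-2}\le k^2h_k^2=O(k^3(k/4)^k)$. ∎

The output describes all equilibria. The polytope $X^*$ consists of the $x\in\Delta$ supported in $I$ with $M^Tx\ge v\mathbf 1$, and similarly for $Y^*$.

## 4. Hard instances

Section 4.1 constructs binary games with a very small margin, in which each essential line looks almost uniformly random. Section 4.2 deduces a lower bound. Throughout this section $k$ is a large upper bound on the support size, and $K\ge100k$.

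### 4.1. Games with a small margin

Building on Håstad (1994), Alon and Vu (1997) proved that there are invertible binary matrices $A_0$ of order $r$ whose inverse has an entry of absolute value $r^{(1/2+o(1))r}$. Take $r=k-5$ and form the $\pm1$ matrix
$$A=\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T-2A_0\end{pmatrix}.$$
Its inverse contains the block $-A_0^{-1}/2$.

Change the signs of rows and columns of $A$ so as to maximize $\sigma=\mathbf 1^TA^{-1}\mathbf 1$. Fixing the two signs that govern the largest entry of $A^{-1}$, and averaging over the others, shows that $\sigma\ge k^{k/2-o(k)}$. By maximality, all row and column sums of $A^{-1}$ are nonnegative. So the game $A$ has value $1/\sigma$.

Replace $A$ by a minimal submatrix with this value. Every optimal strategy now has full support, since an unused line could be deleted. Hence there are positive vectors $\xi,\eta$, each with sum $\sigma$, such that
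$$\xi^TA=\mathbf 1^T,\qquad A\eta=\mathbf 1.$$
If $Af=0$ with $f\ne0$, then $\mathbf 1^Tf=\xi^TAf=0$, and moving $\eta$ along $f$ gives an optimal strategy with smaller support. The same applies to $A^T$. So $A$ is square and invertible, as in Kaplansky (1945).

Let $a$ be the first column of $A$, and define a $\pm1$ matrix of order $m\le k$ by
$$A^+=\begin{pmatrix}A&a&a&-a&-a\\-\mathbf 1^T&-1&1&1&1\\-\mathbf 1^T&1&-1&1&1\\ \mathbf 1^T&-1&-1&1&-1\\ \mathbf 1^T&-1&-1&-1&1\end{pmatrix}.$$
Set $\gamma=1/(3\sigma+6)$ and
$$x^*=\gamma\,(3\xi,2,2,1,1),\qquad y^*=\gamma\Big(\eta+2e_1,\tfrac{\sigma+1}2,\tfrac{\sigma+1}2,\tfrac{\sigma+3}2,\tfrac{\sigma+3}2\Big).$$
These are positive probability vectors. Direct multiplication gives $(x^*)^TA^+=\gamma\mathbf 1^T$ and $A^+y^*=\gamma\mathbf 1$.

The matrix $A^+$ is invertible. Indeed, if $(f,t_1,t_2,t_3,t_4)$ is in its kernel, the last four rows give $t_1=t_2=t_3=t_4=\mathbf 1^Tf/2$. The other rows then give $Af=0$.

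Define two random vectors in $\{\pm1\}^m$.

- A *column pattern* is a column of $A$ drawn from $\eta/\sigma$, followed by $\pm(1,-1,1,-1)$ with a uniform sign. Its inner product with $x^*$ is always $3\gamma$. Each coordinate has mean $1/\sigma$ or $0$.
- A *row pattern* is the negative of a row of $A^+$ drawn from $x^*$. Its inner product with $y^*$ is always $-\gamma$. Each coordinate has mean $-\gamma$.

All these means are at most $9\gamma$ in absolute value.

Let $P^0$ be a uniform $K\times K$ sign matrix. Choose uniformly random ordered sets $I$ of $m$ rows and $J$ of $m$ columns; call these lines *planted*. An array of $K$ independent column patterns gives new contents to the rows of $I$. An array of $K$ independent row patterns gives new contents to the columns of $J$. Insert these contents in $P^0$, and then overwrite the block $I\times J$ with $A^+$. Call the result $P$. We identify it with the binary game $M=(P+\mathbf 1\mathbf 1^T)/2$.

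**Lemma 10** *The game $M$ always has a unique equilibrium, with supports $I$ and $J$, and its margin is $\gamma=k^{-k/2+o(k)}$. The factor $1/h_k$ in Theorem 4 cannot be replaced by a number larger than $\gamma$ for all games of support at most $k$.*

**Proof** The pair $(x^*,y^*)$, placed on $I\times J$, is an equilibrium. Every other line has slack $2\gamma$ in $P$, hence $\gamma$ in $M$. Any optimal $y$ is therefore supported in $J$ and solves $A^+y_J=\gamma\mathbf 1$, so $y=y^*$. The same holds for $x^*$. The estimate on $\gamma$ follows from the bound on $\sigma$ and Lemma 3.

For the last claim, fix $j\notin J$ and a small $t>0$. Define $y$ by (2), taking $y_j=t$ and all other coefficients zero. Rows outside $I$ remain slack, so $V(y)-v=\gamma t$, whereas $\|y-y^*\|_\infty\ge t$. ∎

### 4.2. A lower bound for selection algorithms

In view of Maiti et al. (2023), no bound of order $Kk^k$ holds for unrestricted query algorithms across all $K$ and $k$. We therefore restrict the way the matrix is explored. Klein and Young (2015) do this for approximation algorithms of Dantzig–Wolfe type, and Zhang and Sandholm (2024) prove lower bounds for the double oracle method.

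A *selection algorithm* keeps a set of *open* lines, initially empty. It sees, free of charge, the entries where an open row meets an open column. In one *step* it chooses a side, say the rows, and assigns a procedure to each unopened row. The procedure adaptively reads some entries of its own row in open columns, and returns a score. The row with the highest score is then opened, with ties going to the least index. The algorithm learns only the index of this row and the entries that become visible. Procedures may depend arbitrarily on what the algorithm has seen and on its random bits. We count the steps and the distinct entries read by procedures.

Fictitious play and the double oracle method are selection algorithms. So is GK, because a draw proportional to weights is a maximization of the weights divided by independent exponential variables. Truncation after GK, as in Auger et al. (2014), is thus in the class.

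The algorithm of Theorem 9 is also in the class. Open each line when it is drawn or returned as a maximizer. For an unopened line, the number $c_a$, the weight, and membership in $F'$ and $W$ then depend only on its entries in open lines and on data known to the algorithm. Unopened lines are consulted only to maximize $c$, to draw an index, or to find a violated constraint in Lemma 8. Each of these takes at most two steps, one for each side.

A call to SAMPLE makes $O((T+\sqrt K)/\delta)$ steps. The summation in Theorem 9 then bounds the expected number of steps on binary games by $\sqrt K\,\gamma^{-2}k^{O(1)}$. For $K\ge k^{2k}$ this is at most $K4^{-k}k^{O(1)}$, far below the limit in the next theorem.

**Theorem 11** *On the random game of Section 4.1, a selection algorithm has probability less than $1/5$ of returning the equilibrium after making at most $K/(100k)$ steps and reading at most*
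$$\frac{K\gamma^{-2}}{10^7k^3}=K\,k^{k-o(k)}$$
*entries.*

**Proof** Fix the random bits of the algorithm. Put
$$\tau=\lfloor K/(100k)\rfloor,\qquad q=\lfloor(180k\gamma)^{-2}\rfloor,\qquad Q=Kq/(100k).$$
For large $k$ we have $q\ge100k$, and $Q$ exceeds the number of entries in the statement. In $\tau$ steps, the procedures of any one line read at most $\tau$ entries.

The *reference run* is the longest initial sequence of steps of the run on $P^0$ that has at most $\tau$ steps and reads at most $Q+2k\tau$ entries. Given a line $b$ and a new content $\zeta\in\{\pm1\}^K$, apply to $\zeta$ the procedures that $b$ receives in the reference run. Call $(b,\zeta)$ *exposed* if one of the following happens:

- $b$ is opened in the reference run;
- the procedures read more than $q$ entries of $\zeta$ in total;
- at some step, the score computed from $\zeta$ would win against the reference scores of the other lines.

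*Uniform contents.* Let $b$ be uniform among the lines of one side, and let $\zeta$ be uniform. The first event has probability at most $\tau/K\le1/(100k)$.

Suppose that only the second or third occurs. Let $P'$ be $P^0$ with line $b$ replaced by $\zeta$. No other line reads entries of $b$ while $b$ is unopened. So the run on $P'$ assigns the same procedures as the reference run, up to and including the first step at which exposure occurs. By the end of that step it has read at most $Q+2k\tau+\tau\le Q+K$ entries.

Thus, in the run on $P'$, either $b$ is opened within $\tau$ steps, or $b$ reads more than $q$ entries while the total is at most $Q+K$. For a fixed matrix, at most
$$\tau+(Q+K)/q\le3K/(100k)$$
lines have one of these properties. The matrix $P'$ is uniform and independent of $b$. Altogether, $(b,\zeta)$ is exposed with probability at most $4/(100k)$.

*Planted contents.* The new content of one planted line is independent of $(P^0,I,J)$. Its entries are independent, with means at most $9\gamma$ in absolute value. Each entry therefore has relative entropy at most $(9\gamma)^2$ with respect to a uniform sign.

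For fixed $P^0$ and $b$, exposure is decided by reading at most $q$ entries of $\zeta$. By the chain rule and Pinsker's inequality, the bias changes its probability by at most $9\gamma\sqrt q\le5/(100k)$. A union bound over the $2m\le2k$ planted lines shows that, with probability at least $0.82$, none is exposed.

*Conclusion.* If no planted line is exposed, the run on $P$ follows the reference run and opens no planted line. In particular it does not see the block $I\times J$ during these steps. If it goes beyond the reference run, it either exceeds $\tau$ steps or reads more than $Q$ entries. This is because the unplanted lines behave as on $P^0$, while the planted lines account for at most $2k\tau$ reads there.

So a run that stays within both limits returns the same output as on $P^0$. This output is independent of $I$. Its row support equals $I$ with probability at most $1/\binom Km\le1/K\le0.01$. The probability of success is at most $0.19$. ∎

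## 5. Conclusion

A binary game with at most $k$ essential actions per player can be solved exactly in expected time $O(Kk^k)$. For fixed $k$ this is linear in $K$. Among selection algorithms that make at most $K/(100k)$ steps, neither the exponent of $k^k$ nor the power of $\gamma$ in Theorem 9 can be reduced by a constant factor.

**Practical relevance.** The margin is the only source of exponential cost. If $\gamma\ge k^{-O(1)}$, the time is $Kk^{O(1)}$, even when some equilibrium probabilities are exponentially small. We have not optimized the polynomial factor, which is large because of the ellipsoid method, and we report no experiments.

**Extensions.** For rational payoffs with a given margin, Theorem 9 depends on the denominator only through a power of its logarithm. Its proof also applies to rectangular matrices, with $K$ the larger dimension.

**Further work.** Theorem 11 does not cover algorithms that compare unopened lines with one another, for instance by hashing. Nor does it cover those that open almost every line, as a bandit algorithm does. We do not know whether an unrestricted algorithm can run in time $Kk^{o(k)}$.
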